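# Monotone Inclusions and the Limits of Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how good an error bound can be secured for a maximal monotone inclusion in $\mathbb R^n$ by a well-chosen *tilt*, that is, by passing from $0\in T(x)$ to $q\in T(x)$. We normalize $T$ so that the solution sets are nonempty and lie in the unit ball for $\|q\|\le2$. The tilt is chosen in the unit ball, and the error bound is required on that ball. For a subdifferential, some tilt gives a Lipschitz error bound with an absolute constant. We construct a monotone map for which *every* tilt needs a constant of at least $n/10$. This order is optimal, and random tilts already achieve it. We also construct convex-concave problems with $4$-Lipschitz gradient for which, at every tilt, an error bound of order $\alpha\in(1/3,1]$ needs a constant of at least $cn^{(3\alpha-1)/12}$. Each order below $1/3$ can be obtained with a constant independent of $n$. Corresponding results hold for the Fitzpatrick gap function, with threshold exponent $1/4$.

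**Keywords** Maximal monotone operator · gap function · error bound · variational principle · saddle point problem

**Mathematics Subject Classification** 47H05 · 49J53 · 90C31 · 90C47

## 1 Introduction

This article concerns error bounds for maximal monotone inclusions that are not known to be regular. An error bound estimates the distance to the solution set by a residual or by a gap function. Borwein and Dutta [1] obtained a convex gap function from the Fitzpatrick function [2]. Their bounds on the distance to the solution set assume metric regularity, subregularity or strong monotonicity, and they point out that subregularity is hard to verify.

The usual substitute for such hypotheses is a small perturbation of the right-hand side. For convex minimization it works very well. A suitable tilt produces quadratic growth with a constant that does not depend on the dimension, and the principle holds even in Hilbert space; see Fabian [3] and Borwein and Preiss [4]. For general monotone operators in $\mathbb R^n$, Mignot's differentiability theorem [5] gives a local Lipschitz error bound at almost every solvable tilt, but no constant. Polynomial bounds under random perturbation are known for matrix games (Anagnostides and Sandholm [6]). None of this tells us whether a tilt chosen with full knowledge of the operator can do for inclusions what it does for convex functions.

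We show that it cannot. Under the normalization of Section 2, our main results are two lower bounds, each valid at all tilts in the unit ball. The first is linear in the dimension and concerns Lipschitz error bounds. The second is a positive power of the dimension for every Hölder order in $(1/3,1]$, and it holds already for convex-concave problems with Lipschitz gradient. We know of no earlier lower bounds of this kind. Two upper bounds show that neither the linear growth nor the number $1/3$ can be improved.

Several ideas are borrowed. The first construction is modelled on the spirals of Nash [7]. The second combines the random domination argument of Erdős [8] with the restricted isometries of Candès and Tao [9]. In the upper bounds we use the heat semigroup as Stein and Strömberg [10] did, and we use values of nearly maximal norm as in proofs of generic continuity (compare [11]).

Section 2 sets up the problem and recalls the convex case. Section 3 treats Lipschitz error bounds. Section 4 treats Hölder error bounds and collects the results in Theorem 4.3. Section 5 gives some consequences and says what remains open. The Appendix contains one auxiliary proof and the statements of two quoted theorems.

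## 2 Tilted Inclusions and Error Bounds

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $d(x,\emptyset)=+\infty$. We use the basic theory of maximal monotone operators, including Minty's theorem and the sum theorem, as presented in [12, Chapter 12].

### 2.1 Two Condition Numbers

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. The gap function of [1] for the inclusion $q\in T(x)$ is
$$G_q(x):=\sup\{\langle y^*-q,\,x-y\rangle:\ y^*\in T(y)\}.$$
It is convex and nonnegative, and it vanishes exactly on the closed convex set $T^{-1}(q)$.

Let $\mathcal M_n$ be the class of maximal monotone operators on $\mathbb R^n$ such that
$$\emptyset\ne T^{-1}(q)\subset\mathbb B\qquad\text{whenever }\|q\|\le2 .$$
For $T\in\mathcal M_n$, $q\in\mathbb B$ and $0<\alpha\le1$, let $\kappa(T,q,\alpha)$ and $\hat\kappa(T,q,\alpha)$ be the least constants $\kappa,\hat\kappa\ge1$ such that, for all $x\in\mathbb B$,
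$$d(x,T^{-1}(q))\le\kappa\,d(q,T(x))^{\alpha},\qquad d(x,T^{-1}(q))^{1+\alpha}\le\hat\kappa\,G_q(x)^{\alpha}.$$
The value is $+\infty$ if there is no such constant. The second inequality is a gap error bound with exponent $\alpha/(1+\alpha)$, so $\alpha=1$ means quadratic growth and $\alpha=1/3$ means quartic growth.

The best constant that tilting can guarantee is
$$\kappa_n(\alpha):=\sup_{T\in\mathcal M_n}\ \inf_{q\in\mathbb B}\ \kappa(T,q,\alpha),$$
and $\hat\kappa_n(\alpha)$ is defined in the same way. By the next result, it suffices to bound $\hat\kappa$ from below and $\kappa$ from above.

**Proposition 2.1** *For $T\in\mathcal M_n$, $q\in\mathbb B$ and $0<\alpha\le1$, we have $\hat\kappa(T,q,\alpha)\le4\kappa(T,q,\alpha)$.*

*Proof:* Assume that $\kappa:=\kappa(T,q,\alpha)$ is finite. Let $P$ be the projection onto $T^{-1}(q)$, and let $x\in\mathbb B$ with $D:=\|x-Px\|>0$. Put $u:=(x-Px)/D$ and $\varepsilon:=(D/(2\kappa))^{1/\alpha}\le1$.

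Choose $y\in T^{-1}(q+\varepsilon u)$. Then $y\in\mathbb B$, so $\|y-Py\|\le D/2$. Since $\langle u,x-Py\rangle\ge D$, we get
$$G_q(x)\ge\varepsilon\langle u,x-y\rangle\ge\varepsilon D/2.$$
Hence $D^{1+\alpha}\le2^{1+\alpha}\kappa\,G_q(x)^\alpha$. □

### 2.2 The Convex Case

For comparison we recall the known touching argument behind the smooth variational principle [4].

**Proposition 2.2** *If $f$ is proper, closed and convex and $\partial f\in\mathcal M_n$, then $\kappa(\partial f,q,1)\le4$ for some $q\in\mathbb B$.*

*Proof:* The conjugate $f^*$ is $1$-Lipschitz on $2\mathbb B$, so a maximizer $q$ of $f^*-\|\cdot\|^2$ over $2\mathbb B$ lies in $\mathbb B$. Put $\varphi(h):=f^*(q+h)-f^*(q)-\langle2q,h\rangle$. On $\mathbb B$ we have $\varphi\le\|\cdot\|^2$, and convexity then gives $\varphi\ge0$. Thus $2q\in\partial f^*(q)$.

Let $x\in\mathbb B\cap\partial f^*(q+h)$. If $0<\|h\|\le1/2$, then for every unit vector $u$,
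$$\|h\|\langle x-2q,u\rangle\le\varphi(h+\|h\|u)-\varphi(h)\le4\|h\|^2 .$$
So $\|x-2q\|\le4\|h\|$. For $\|h\|>1/2$ this holds because $x$ and $2q$ lie in $\mathbb B$. □

## 3 Lipschitz Error Bounds

### 3.1 An Operator That No Tilt Repairs

We construct the inverse operator. It stays uniformly close to a multiple of the identity, yet its symmetrized Jacobian has an eigenvalue of order $n$ at every point.

**Theorem 3.1 (Linear lower bound)** *For each $n$, the class $\mathcal M_n$ contains a $15$-Lipschitz $C^\infty$ diffeomorphism $T$ of $\mathbb R^n$ such that, for every $q\in\mathbb B$,*
$$\hat\kappa(T,q,1)\ge\frac{2n}5,\qquad\kappa(T,q,1)\ge\frac n{10}.$$

*Proof:* Write $\theta_j:=4^jq_j$, and define $S:\mathbb R^n\to\mathbb R^n$ by
$$S(q)_j:=\frac25\Big(q_j+\sum_{l=j+1}^n4^{-l}\sin(\theta_l-\theta_j)\Big).$$
Differentiation gives
$$5\langle DS(q)h,h\rangle=2\sum_j\Big(1-\sum_{l>j}4^{j-l}\cos(\theta_l-\theta_j)\Big)h_j^2+2\sum_{j<l}\cos(\theta_l-\theta_j)h_jh_l .$$
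Each $h_j^2$ has coefficient at least $4/3$. Therefore
$$5\langle DS(q)h,h\rangle\ge\frac13\|h\|^2+\Big(\sum_jh_j\cos\theta_j\Big)^2+\Big(\sum_jh_j\sin\theta_j\Big)^2.\tag{1}$$
So $S$ is strongly monotone with modulus $1/15$, and $T:=S^{-1}$ is a monotone, $15$-Lipschitz $C^\infty$ diffeomorphism. Since $\|S(q)-2q/5\|\le1/5$, we have $T\in\mathcal M_n$, and $\|S(q)\|\le3/5$ on $\mathbb B$.

Fix $q\in\mathbb B$. The last two terms of (1) make up a quadratic form of rank at most two and trace $n$. Hence the symmetric part $E$ of $DS(q)$ has a unit eigenvector $e$ with eigenvalue $\lambda>n/10$. For $s>0$,
$$G_q(S(q)+se)=\sup_h\{s\langle h,e\rangle-\langle h,S(q+h)-S(q)\rangle\}.$$
By strong monotonicity we may restrict the supremum to $\|h\|\le15s$. There, as $s\downarrow0$,
$$\langle h,S(q+h)-S(q)\rangle=\langle Eh,h\rangle+O(s^3)\ge\lambda\langle h,e\rangle^2-O(s^3).$$
It follows that $G_q(S(q)+se)\le s^2/(4\lambda)+O(s^3)$. For small $s$ the point $S(q)+se$ lies in $\mathbb B$, so $\hat\kappa(T,q,1)\ge4\lambda$. Proposition 2.1 gives the second inequality. □

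### 3.2 Random Tilts

We next show that the order $n$ in Theorem 3.1 is the right one.

**Theorem 3.2** *Let $T\in\mathcal M_n$ and $t>0$. The set of $q\in\mathbb B$ with $\kappa(T,q,1)>t$ has outer Lebesgue measure at most $2^{16}(n/t)\operatorname{vol}\mathbb B$.*

*Proof:* We may assume $t\ge32n$. The sum of $T$ and the normal cone map $N_{2\mathbb B}$ is maximal monotone. So each $z\in\mathbb R^n$ has a unique representation $z=q+x/t$ with $q\in(T+N_{2\mathbb B})(x)$. Put $Y(z):=x/t$ and $J(z):=q$. Both maps are $1$-Lipschitz, $\|Y\|\le2/t$, and
$$\|Y(z')-Y(z)\|^2\le\langle Y(z')-Y(z),z'-z\rangle.\tag{2}$$
In particular $g:=\operatorname{div}Y$ is bounded and nonnegative almost everywhere.

*Step 1: a maximal inequality.* Let $\beta:=2n$, $w(z):=\exp(-\beta(\|z\|-1)_+)$ and $d\mu:=w\,dz$. Polar coordinates give $\mu(\mathbb R^n)\le2\operatorname{vol}\mathbb B$. Hence
$$\int g\,d\mu=-\int\langle Y,\nabla w\rangle\,dz\le\frac{8n}t\operatorname{vol}\mathbb B.$$
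Let $P_sf(z):=\mathbb Ef(z+\sqrt sZ)$, where $Z$ is a standard Gaussian vector. Since $\log w$ is concave and $\beta$-Lipschitz, $P_sw\le e^{\beta^2s/2}w$. Thus $Q_s:=e^{-\beta^2s/2}P_s$ is a strongly continuous semigroup on $L^1(\mu)$ which contracts both the $L^1(\mu)$ norm and the $L^\infty$ norm.

Call $z$ *good* if $\frac1r\int_0^rQ_sg(z)\,ds\le2^{-11}$ for all $r>0$. By Theorem A.1, the other points have $\mu$-measure at most $2^{15}(n/t)\operatorname{vol}\mathbb B$.

*Step 2: behaviour at a good point.* We claim that a good point $z$ satisfies
$$\|U(h)\|\le\tfrac12\|h\|\quad\text{for all }h,\qquad\text{where }U(h):=Y(z+h)-Y(z).\tag{3}$$
Put $\rho:=\|h\|>0$. The claim is clear if $\rho\ge8/t$. Otherwise $\beta\rho\le1/2$. There is $s\in[2\rho^2,4\rho^2]$ with $Q_sg(z)\le2^{-10}$, and then $P_sg(z)\le2^{-9}$. With $X:=\sqrt sZ$, Gaussian integration by parts gives
$$\mathbb E\langle U(X),X\rangle=sP_sg(z)\le\rho^2/128 .$$

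Let $\widetilde{\mathbb E}$ be expectation with the additional density
$$1+\rho\sqrt{\pi/(2s)}\,\operatorname{sign}\langle X,h\rangle.$$
This density lies in $[0,2]$, and $\widetilde{\mathbb E}X=h$. Set $b:=\widetilde{\mathbb E}U(X)$. By (2) we have $\langle U(X),X\rangle\ge\|U(X)\|^2\ge0$, so
$$\|b\|^2\le\widetilde{\mathbb E}\langle U(X),X\rangle\le\rho^2/64 .$$
Using (2) again,
$$\|b-U(h)\|^2\le\widetilde{\mathbb E}\langle U(X)-U(h),X-h\rangle=\widetilde{\mathbb E}\langle U(X),X\rangle-\langle b,h\rangle\le9\rho^2/64 .$$
Hence $\|U(h)\|\le\rho/8+3\rho/8$, which is (3).

*Step 3: return to the tilts.* Let $q\in\mathbb B$ and $x\in T^{-1}(q)$, and suppose that $z=q+x/t$ is good. For $y\in\mathbb B$ and $y^*\in T(y)$, inequality (3) gives
$$\|y-x\|/t\le\tfrac12\big(\|y^*-q\|+\|y-x\|/t\big).$$
So $\kappa(T,q,1)\le t$.

Every exceptional tilt is therefore the image under $J$ of a point of $(1+2/t)\mathbb B$ that is not good. On this ball $w\ge1/2$, and $J$ does not increase outer Lebesgue measure. Step 1 now gives the result. □

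**Remark 3.1** A uniformly random tilt in $\mathbb B$ has $\kappa(T,q,1)\le2^{17}n$ with probability at least $1/2$. By Theorem 3.1, in the worst case over $\mathcal M_n$, full knowledge of $T$ improves on this by at most an absolute factor. ◇

## 4 Hölder Error Bounds

The operator of Theorem 3.1 oscillates on exponentially small scales. One might still hope for a dimension-free Hölder bound, or for better behaviour of the operators that come from primal-dual optimization. We now rule out both for all orders above $1/3$.

### 4.1 Saddle Fields

The *saddle field* of a $C^1$ convex-concave function $H(u,v)$ is the maximal monotone map $T=(\nabla_uH,-\nabla_vH)$. For $q=(a,b)$, the map $T-q$ is the saddle field of
$$H_q(u,v):=H(u,v)-\langle a,u\rangle+\langle b,v\rangle.$$
The gradient inequalities for $H_q$ show that $G_q$ is dominated by the duality gap:
$$G_q(u,v)\le\Delta_q(u,v):=\sup_{v'}H_q(u,v')-\inf_{u'}H_q(u',v).\tag{4}$$

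We shall use the following standard fact twice.

**Lemma 4.1 (Inversion)** *Let $L(\xi,\eta)$ be $C^1$, strongly convex in $\xi$ and strongly concave in $\eta$ with modulus $\rho>0$, and let $F$ be its saddle field. Let $C=C_1\times C_2$ be nonempty, closed and convex. Then $(F+N_C)^{-1}$ is everywhere single-valued and $1/\rho$-Lipschitz. It is the saddle field of the $C^1$ convex-concave function*
$$L^\dagger(p^1,p^2):=\max_{\xi\in C_1}\min_{\eta\in C_2}\{\langle p^1,\xi\rangle-\langle p^2,\eta\rangle-L(\xi,\eta)\}.$$

*Proof:* The first assertion holds because $F$ is continuous and strongly monotone. Let $(\xi,\eta)$ and $(\xi',\eta')$ be the solutions for $p$ and $r$. They are the saddle points of the corresponding expressions in braces. Comparing both expressions at $(\xi,\eta')$ gives
$$L^\dagger(r)-L^\dagger(p)\ge\langle r^1-p^1,\xi\rangle-\langle r^2-p^2,\eta'\rangle.$$
Interchanging $p$ and $r$, and using continuity of the solutions, we obtain $\nabla L^\dagger(p)=(\xi,-\eta)$. The cases $r^2=p^2$ and $r^1=p^1$ give convexity and concavity. □

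### 4.2 A Variational Inequality on a Box

The next lemma is proved in the Appendix.

**Lemma 4.2** *Let $m\ge2$ and $N:=16^m$. There is a matrix $B\in\{-1,1\}^{N\times N}$ such that, for any sets $I,J$ of at most $m$ indices each, there are $i\notin I$ and $j\notin J$ with*
$$B_{il}=-1\quad(l\in J),\qquad B_{lj}=1\quad(l\in I).$$

For $z=(\xi,\eta)\in\mathbb R^N\times\mathbb R^N$, write $s:=\sum_l\xi_l$ and $t:=\sum_l\eta_l$, and put
$$L(\xi,\eta):=(s-t)\max\{s,t\}+\langle\xi,B\eta\rangle+s-t+\tfrac12\|\xi\|^2-\tfrac12\|\eta\|^2 .$$
The first term is $C^1$, with partial derivatives $t+2(s-t)_+$ in $s$ and $-s-2(t-s)_+$ in $t$. It is therefore convex-concave, and $L$ satisfies the hypotheses of Lemma 4.1. Its saddle field $F=(F^1,F^2)$ is
$$\begin{aligned}F^1_i(z)&=1+\xi_i+2(s-t)_++\sum_l(1+B_{il})\eta_l,\\ F^2_j(z)&=1+\eta_j+2(t-s)_++\sum_l(1-B_{lj})\xi_l.\end{aligned}\tag{5}$$

Take $C:=[0,1]^{2N}$, $z(p):=(F+N_C)^{-1}(p)$ and $\Phi:=L^\dagger$. Call a vector of $\mathbb R^N\times\mathbb R^N$ *sparse* if each half has at most $m+1$ nonzero entries.

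The point of the construction is that, when few entries of $p$ are large, some unused coordinate can be raised from $0$ to $1$ at a bounded cost in the duality gap.

**Proposition 4.1** *Suppose that each half of $p$ has at most $m$ entries of modulus greater than $1$, and let $z:=z(p)$. Then there is $z'\in C$ with the following properties.*

*i) The vectors $z$, $z'$ and $z'-z$ are sparse, and $\|z'-z\|\ge1$.*

*ii) Both $y=z$ and $y=z'$ satisfy $\frac12\|y\|^4\le\langle p,y\rangle+12$.*

*iii) For every $r\in\mathbb R^{2N}$, we have $\Phi(r^1,p^2)-\Phi(p^1,r^2)\ge\langle r-p,z'\rangle-12$.*

*Proof:* Let $I$ and $J$ index the entries of modulus greater than $1$ in the two halves of $p$. Choose $i$ and $j$ by Lemma 4.2. Put $\tilde p:=p+6(e_i,e_j)$, where $e_i,e_j$ are coordinate vectors, and let $z'=(\xi',\eta'):=z(\tilde p)$.

i) At a positive coordinate of a solution, the tilt is at least the corresponding component of $F$, which exceeds $1$ by (5). So the halves of $z$ are supported in $I$ and $J$, and those of $z'$ in $I\cup\{i\}$ and $J\cup\{j\}$. This proves sparsity.

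If $\sum_l\xi'_l\le\sum_l\eta'_l$, then (5) and the choice of $i$ give
$$F^1_i(z')\le1+\xi'_i+2\eta'_j\le4<\tilde p^1_i,$$
which forces $\xi'_i=1$. In the opposite case the same argument gives $\eta'_j=1$. Since $z$ vanishes at both coordinates, $\|z'-z\|\ge1$.

ii) Let $y\in C$ have coordinate sums $s$ and $t$. The terms containing $B$ cancel in $\langle F(y),y\rangle$, so
$$\langle F(y),y\rangle\ge2s(s-t)_++2t(t-s)_++2st=2\max\{s,t\}^2\ge\tfrac12\|y\|^4,$$
where we used $\|y\|^2\le s+t$. As $0\in C$, we also have $\langle F(z),z\rangle\le\langle p,z\rangle$ and $\langle F(z'),z'\rangle\le\langle\tilde p,z'\rangle\le\langle p,z'\rangle+12$.

iii) The saddle field of $\Phi$ takes values in $C$. Hence $\Phi$ is coordinatewise nondecreasing in its first argument and nonincreasing in its second. Using $p\le\tilde p$, and then the gradient inequalities at $\tilde p$, we obtain
$$\Phi(r^1,p^2)-\Phi(p^1,r^2)\ge\Phi(r^1,\tilde p^2)-\Phi(\tilde p^1,r^2)\ge\langle r-\tilde p,z'\rangle\ge\langle r-p,z'\rangle-12 .$$
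□

### 4.3 Compression to Polynomial Dimension

The box has dimension exponential in $m$. However, only sparse vectors occur in Proposition 4.1, so a restricted isometry can carry the example into dimension $O(m^2)$. The same map ensures that every bounded tilt satisfies the hypothesis of that proposition.

**Theorem 4.1 (Lower bound for saddle problems)** *There is an absolute constant $c_1$ with the following property. Let $k\ge2$ and $n\ge c_1k^{12}$ be integers. Then there is a $C^1$ convex-concave function $H$ on $\mathbb R^{\lfloor n/2\rfloor}\times\mathbb R^{\lceil n/2\rceil}$ whose saddle field $T$ is a $4$-Lipschitz bijection in $\mathcal M_n$, and such that for every $q\in\mathbb B$ there is $x\in\mathbb B$ with*
$$\|x-T^{-1}(q)\|\ge\frac1{16k},\qquad G_q(x)\le\Delta_q(x)\le\frac3{k^4}.\tag{6}$$
*In particular, $\hat\kappa(T,q,\alpha)\ge k^{3\alpha-1}/768$ for all $q\in\mathbb B$ and $0<\alpha\le1$.*

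*Proof:* Use Section 4.2 with $m:=4k^6$. Then $(m+1)\log N=O(k^{12})$. If $c_1$ is large enough, Theorem A.2, applied to each half, provides a block diagonal map
$$A:\mathbb R^N\times\mathbb R^N\to\mathbb R^{\lfloor n/2\rfloor}\times\mathbb R^{\lceil n/2\rceil}$$
such that
$$\tfrac12\|y\|\le\|Ay\|\le2\|y\|\qquad\text{for all sparse }y.\tag{7}$$

For $q=(a,b)$ put $p(q):=\frac12k^3A^\top q$ and
$$K(a,b):=\tfrac18\big(\|a\|^2-\|b\|^2\big)+\frac1{4k^4}\Phi(p(q)).$$
This function is strongly convex-concave with modulus $1/4$, and its saddle field is
$$S(q)=\frac q4+\frac1{8k}Az(p(q)).$$
Apply Lemma 4.1 to $K$ without constraints, and let $H:=K^\dagger$. The saddle field of $H$ is the $4$-Lipschitz bijection $T=S^{-1}$.

Now let $\|q\|\le2$ and $p:=p(q)$. By (7),
$$\langle p,y\rangle\le2k^3\|y\|\qquad\text{for all sparse }y.\tag{8}$$
Suppose that one half of $p$ had $m+1$ entries of modulus greater than $1$. Testing (8) on their sign vector would give $m+1<2k^3\sqrt{m+1}$, contrary to $m=4k^6$. So Proposition 4.1 applies and yields $z$ and $z'$.

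By part ii) and (8), both vectors satisfy $\|y\|^4\le4k^3\|y\|+24$. Since $k\ge2$, this gives $\|y\|\le2k$, and then $\|Ay\|\le4k$. Consequently both $S(q)$ and
$$x:=\frac q4+\frac1{8k}Az'$$
lie in $\mathbb B$. In particular $T\in\mathcal M_n$. Part i) and (7) give $\|x-S(q)\|\ge1/(16k)$.

It remains to bound the duality gap. By definition,
$$H(u,v)=\max_{a'}\min_{b'}\{\langle u,a'\rangle-\langle v,b'\rangle-K(a',b')\}.$$
Taking $b'=b$ bounds $H$ from above, and taking $a'=a$ bounds it from below. Inserting these bounds in (4), we find
$$\Delta_q(x)\le\sup_{q'=(a',b')}\{\langle q'-q,x\rangle-K(a',b)+K(a,b')\}.$$
On the other hand, part iii) with $r=p(q')$ gives
$$\begin{aligned}K(a',b)-K(a,b')&\ge\tfrac18\big(\|q'\|^2-\|q\|^2\big)+\frac1{8k}\langle q'-q,Az'\rangle-\frac3{k^4}\\&\ge\langle q'-q,x\rangle-\frac3{k^4}.\end{aligned}$$
This proves (6). Finally, (6) gives
$$\hat\kappa(T,q,\alpha)\ge(16k)^{-1-\alpha}(k^4/3)^\alpha\ge k^{3\alpha-1}/768 .$$
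□

### 4.4 Orders Below One Third

We now check that the threshold in Theorem 4.1 cannot be lowered.

**Lemma 4.3** *Let $T$ be monotone, and let $W$ be a closed ball of radius $r$ in the range of $T$. Suppose that $T^{-1}(W)$ lies in a ball of radius $M>0$. Then, for every integer $k\ge1$, there is a closed ball $W'\subset W$ of radius $r/(2k^3)$ such that $T^{-1}(W')$ lies in a ball of radius $3M/k$.*

*Proof:* After translating and scaling, both given balls are $\mathbb B$. Put $h:=k^{-2}$ and
$$\psi(s):=\sup\{\|y\|^2:\ y\in T^{-1}(s\mathbb B)\},\qquad0\le s\le1 .$$
As $0\le\psi\le1$, there is $s\in\{0,h,\dots,1-h\}$ with $\psi(s+h)\le\psi(s)+h$. Choose $x$ and $p\in T(x)$ with $\|p\|\le s$ and $\|x\|^2\ge\psi(s)-h$.

Let $W'$ have centre $p+hx/2$ and radius $h/(2k)$. Then $W'\subset(s+h)\mathbb B$, so every $y\in T^{-1}(W')$ has $\|y\|^2\le\|x\|^2+2h$. Monotonicity gives $\langle y-x,x\rangle\ge-\|y-x\|/k$. Therefore
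$$\|y-x\|^2=\|y\|^2-\|x\|^2-2\langle y-x,x\rangle\le\frac2{k^2}+\frac2k\|y-x\|,$$
and $\|y-x\|\le3/k$. □

**Theorem 4.2** *For $0<\alpha<1/3$ there is a constant $C_\alpha$, independent of $n$, such that every $T\in\mathcal M_n$ has a tilt $q\in\mathbb B$ with $\kappa(T,q,\alpha)\le C_\alpha$.*

*Proof:* Choose an integer $k$ with $3/k\le(4k^3)^{-\alpha}$. Start from $W_0:=\mathbb B$. Obtain $W_{i+1}$ by applying Lemma 4.3 to the ball concentric with $W_i$ and of half its radius. Then $W_i$ has radius $r_i=(4k^3)^{-i}$, and $T^{-1}(W_i)$ lies in a ball of radius $(3/k)^i\le r_i^\alpha$. The common point $q$ of the $W_i$ satisfies $q+\frac12r_i\mathbb B\subset W_i$ for all $i$.

Let $x\in\mathbb B$, $x^*\in T(x)$ and $\varepsilon:=\|x^*-q\|>0$. If $\varepsilon\le1/2$, choose $i$ with $r_{i+1}<2\varepsilon\le r_i$. Then
$$d(x,T^{-1}(q))\le2r_i^\alpha\le2(8k^3\varepsilon)^\alpha.$$
The final bound also holds for $\varepsilon>1/2$, since the distance is at most $2$. □

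We can now collect the results.

**Theorem 4.3 (Dependence on the dimension)** *There are absolute constants $c,c'>0$ such that the following hold for all $n$.*

*i) $\ 2n/5\le\hat\kappa_n(1)\le4\kappa_n(1)\le c'n$.*

*ii) If $1/3<\alpha\le1$, then $c\,n^{(3\alpha-1)/12}\le\hat\kappa_n(\alpha)\le4\kappa_n(\alpha)\le c'n^\alpha$. For $n\ge2$, the lower bound persists when $\mathcal M_n$ is restricted to $4$-Lipschitz saddle fields.*

*iii) If $0<\alpha<1/3$, then $\hat\kappa_n(\alpha)\le4\kappa_n(\alpha)\le4C_\alpha$.*

*Proof:* Proposition 2.1 compares the two constants. Part i) follows from Theorems 3.1 and 3.2, and part iii) from Theorem 4.2.

Distances in $\mathbb B$ are at most $2$, so $\kappa(T,q,\alpha)\le2\kappa(T,q,1)^\alpha$. This gives the upper bound in ii). For the lower bound, apply Theorem 4.1 with $k=\lfloor(n/c_1)^{1/12}\rfloor$ when this number is at least $2$. The finitely many remaining $n$ are covered by decreasing $c$, because $\hat\kappa\ge1$. □

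## 5 Some Consequences

**Example 5.1 (The proximal point method)** Take $T$, $S$ and $e$ from the proof of Theorem 3.1, at any $q\in\mathbb B$. For small $s>0$, the point $x_0=S(q+se)$ has residual $s$ and lies at distance at least $ns/10$ from the solution. Run the proximal point method for $T-q$ from $x_0$ with a fixed step size $\tau$. The first step has length at most $\tau s$, and by nonexpansiveness no later step is longer. Halving the error therefore takes at least $n/(20\tau)$ iterations. This happens at every tilt, from points arbitrarily near the solution. ◇

**Example 5.2 (Primal and dual growth)** For $H$ as in Theorem 4.1 and $q\in\mathbb B$, consider the convex objectives
$$f(u):=\sup_vH_q(u,v),\qquad g(v):=-\inf_uH_q(u,v).$$
They are minimized at the two components of $(\bar u,\bar v)=T^{-1}(q)$, and $f(\bar u)+g(\bar v)=0$. Suppose that, on the respective unit balls,
$$f(u)-f(\bar u)\ge\sigma\|u-\bar u\|^2,\qquad g(v)-g(\bar v)\ge\sigma\|v-\bar v\|^2.$$
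Adding these and using (6) gives $\sigma\le768/k^2$, which is $O(n^{-1/6})$ for the largest admissible $k$. So no tilt in $\mathbb B$ gives both the primal and the dual problem a dimension-free modulus of quadratic growth. ◇

**Example 5.3 (A prescribed tolerance)** At a single tolerance, Theorem 4.1 is sharp up to an absolute factor. Given $T\in\mathcal M_n$, apply Lemma 4.3 to $\mathbb B$ and let $q$ be the centre of $W'$. Let $\bar x\in T^{-1}(q)$, and let $x\ne\bar x$ satisfy $G_q(x)\le3/k^4$. Put $u:=(x-\bar x)/\|x-\bar x\|$ and choose $y\in T^{-1}(q+u/(2k^3))$. Then
$$\|x-\bar x\|\le\langle u,x-y\rangle+\|y-\bar x\|\le2k^3G_q(x)+\frac6k\le\frac{12}k.$$
By (6), the bound $12/k$ cannot be replaced by any number below $1/(16k)$ when $k\ge2$ and $n\ge c_1k^{12}$. ◇

Three questions remain open. We have not decided whether $\kappa_n(1/3)$ is bounded. We have not found the exact power of $n$ for $1/3<\alpha<1$. Finally, the linear lower bound is proved only for general monotone operators; for saddle fields and $\alpha=1$, our bounds are of orders $n^{1/6}$ and $n$.

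## Appendix

*Proof of Lemma 4.2:* We follow the argument of Erdős [8]. Choose the entries of $B$ independently and uniformly. For fixed $I$ and $J$, the probability that no suitable row exists is at most
$$(1-2^{-m})^{N-m}\le\exp(-8^m/2),$$
and the same holds for columns. There are at most $(N+1)^{2m}\le\exp(6m^2)$ pairs $(I,J)$. The total probability of failure is thus at most $2\exp(6m^2-8^m/2)$, which is less than $1$ for $m\ge2$. □

The maximal ergodic theorem is used in the following form [13, Section VIII.7].

**Theorem A.1 (Hopf, Dunford and Schwartz)** *Let $(Q_s)_{s\ge0}$ be a strongly continuous semigroup on $L^1(\mu)$ whose members are contractions for both the $L^1$ and the $L^\infty$ norm. Then, for $g\in L^1(\mu)$ and $\lambda>0$,*
$$\mu\Big\{\sup_{r>0}\Big|\frac1r\int_0^rQ_sg\,ds\Big|>\lambda\Big\}\le\frac2\lambda\int|g|\,d\mu .$$

The existence of restricted isometries follows from [14, Theorem 5.2].

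**Theorem A.2** *There is an absolute constant $c_0$ such that, whenever $N\ge2$, $1\le s\le N$ and $d\ge c_0s\log N$, some $d\times N$ matrix $V$ satisfies $\frac12\|y\|\le\|Vy\|\le2\|y\|$ for all $y$ with at most $s$ nonzero entries.*

## References

1. Borwein, J. M.; Dutta, J.: Maximal monotone inclusions and Fitzpatrick functions. J. Optim. Theory Appl. 171, 757-784 (2016)
2. Fitzpatrick, S.: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20, 59-65 (1988)
3. Fabian, M.: Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces. Proc. London Math. Soc. 51, 113-126 (1985)
4. Borwein, J. M.; Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. 303, 517-527 (1987)
5. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. 22, 130-185 (1976)
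6. Anagnostides, I.; Sandholm, T.: Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636 (2024)
7. Nash, J.: $C^1$ isometric imbeddings. Ann. of Math. 60, 383-396 (1954)
8. Erdős, P.: On a problem in graph theory. Math. Gazette 47, 220-223 (1963)
9. Candès, E. J.; Tao, T.: Decoding by linear programming. IEEE Trans. Inform. Theory 51, 4203-4215 (2005)
10. Stein, E. M.; Strömberg, J.-O.: Behavior of maximal functions in $\mathbb R^n$ for large $n$. Ark. Mat. 21, 259-269 (1983)
11. Fitzpatrick, S. P.: Continuity of nonlinear monotone operators. Proc. Amer. Math. Soc. 62, 111-116 (1977)
12. Rockafellar, R. T.; Wets, R. J.-B.: Variational Analysis. Springer (1998)
13. Dunford, N.; Schwartz, J. T.: Linear Operators, Part I. Interscience (1958)
14. Baraniuk, R.; Davenport, M.; DeVore, R.; Wakin, M.: A simple proof of the restricted isometry property for random matrices. Constr. Approx. 28, 253-263 (2008)
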